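# Two-State Likelihood on Split Networks Has a Single Maximum When 70% of Sites Are Constant

Claude

*Autonomous unpublished manuscript*

The likelihood of a phylogenetic tree can have many maxima, even when most sites are constant. We ask whether they persist when edge weights must still be nonnegative, but the splits need not fit together into a tree. We work with the symmetric two-state model with equal rates across sites, extended to all splits by Hadamard conjugation. If at least 70% of the sites are constant, the likelihood has exactly one local maximum, for any number of taxa and any conflict among the other sites. The optimal network uses only splits observed in the data. For such data, a network whose likelihood is at least $1-\varepsilon$ times the maximum can be found in time polynomial in the input size and $1/\varepsilon$. The figure of 70% cannot be replaced by any figure below 62.5%.

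Key words: maximum likelihood, split networks, multiple optima, Hadamard conjugation, constant sites.

## Introduction

Chor et al. (2000) showed that the maximum likelihood (ML) point of a phylogenetic tree need not be unique, even on the best tree. For some four-taxon data sets, with as many as 26 of 29 sites constant, the ML points form whole curves.

Their analysis places the trees inside the *splits space*, where every bipartition of the taxa has a real weight. On that space the ML point is unique whenever the observed frequencies have a positive Hadamard transform. However, this point merely reproduces the data, and it usually has negative weights.

Between these extremes lies the nonnegative quadrant of the splits space, whose points are the weighted split networks. Chor et al. remark that it contains all weighted trees, and nothing else when there are three taxa. They do not examine the likelihood on it for more taxa. Does the quadrant inherit the multiple maxima of trees, or the single maximum of the whole space?

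### Previous Work

Steel (1994) gave the first example of multiple ML points on a tree. For data generated on a tree with short edges, Clancy, Lyu, and Roch (2025) proved that the expected log likelihood is strongly concave in a box around the true weights.

Finding the ML tree is NP hard (Chor and Tuller 2006; Roch 2006). Roch showed that even approximating the negative log likelihood within some constant factor is NP hard, using data in which the fraction of constant sites tends to 1. On a fixed tree with unrestricted data, the negative log likelihood has a polynomial-time approximation scheme, but no fully polynomial one unless RP = NP (Foroughmand-Araabi and Goliaei 2026).

Likelihood models on networks go back to von Haeseler and Churchill (1993). The model used here comes from Hadamard conjugation (Hendy and Penny 1993) and was developed for split networks by Bryant (2005). Bryant suggested that searching among networks might avoid some of the combinatorial difficulty of searching among trees. Statistically, fitting the model is a finite-group version of estimating the jump rates of a compound Poisson distribution (Buchmann and Grübel 2004). We know of no earlier uniqueness theorem or efficient algorithm for ML on the quadrant with an unrestricted number of taxa.

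### Our Work

We show that the answer depends on the fraction of constant sites. At 70% or more there is a single maximum, and it can be approximated in polynomial time. This proves a form of Bryant's suggestion, on a class of data for which the tree problem is NP hard. At fractions arbitrarily close to 62.5%, there are data sets on which hill climbing can still be trapped.

The next section fixes notation. The theorems are stated in *Results and Discussion* and proved in *Methods*. Remaining questions are collected in *Conclusions*.

## Background and Definitions

NOTATION 1. There are $n$ taxa and $c$ two-state sites. A split or site pattern is named by the subset of $\{1,\dots,n-1\}$ that it separates from taxon $n$, so $\emptyset$ is the constant pattern. Splits are always nonempty subsets. We write $\alpha\cdot\beta$ for symmetric difference, and $(\mathbf a*\mathbf b)_\alpha=\sum_\beta a_\beta b_{\alpha\cdot\beta}$. The Hadamard matrix $H$ has entries $h_{\alpha\beta}=(-1)^{|\alpha\cap\beta|}$.

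Let $\hat s_\alpha$ count the sites with pattern $\alpha$, and let $f_\alpha=\hat s_\alpha/c$. A pattern or split $\alpha$ is *observed* if $f_\alpha>0$. Following Chor et al., the data are *conservative* if $H\mathbf f>\mathbf 0$. This always holds when $f_\emptyset>1/2$. A *frequency vector* is any probability vector $\mathbf f$, rational or not.

DEFINITION 1. A *network* $\mathbf q$ assigns a weight $0\le q_\beta<\infty$ to each split $\beta$. With $q_\emptyset=-\sum_{\beta\ne\emptyset}q_\beta$, its expected sequence spectrum is $\mathbf s=H^{-1}\exp(H\mathbf q)$.

There is an equivalent description. Let each split $\beta$ *fire* independently with probability $p_\beta=(1-e^{-2q_\beta})/2$, and let $X$ be the symmetric difference of the splits that fire. Then $\Pr(X=\alpha)=s_\alpha$, since both distributions have Hadamard transform $\exp(H\mathbf q)$. In particular, $s_\alpha>0$ exactly when $\alpha$ is a symmetric difference of splits of positive weight. If those splits are the edges of a tree, this is the usual symmetric two-state model on that tree.

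The likelihood is $L=e^{c\ell}$, where
$$\ell(\mathbf q)=\sum_{f_\alpha>0}f_\alpha\ln s_\alpha .$$
Lemma 1 of Chor et al. states that $\partial s_\alpha/\partial q_\beta=s_{\alpha\cdot\beta}-s_\alpha$. Hence, wherever $\ell$ is finite,
$$\frac{\partial\ell}{\partial q_\beta}=\phi_\beta-1,\qquad\text{where}\quad \phi_\beta=\sum_{f_\alpha>0}f_\alpha\frac{s_{\alpha\cdot\beta}}{s_\alpha}.\tag{1}$$

DEFINITION 2. A network is *stationary* if $\ell$ is finite there and $\phi_\beta\le1$ for every split, with equality whenever $q_\beta>0$. A split with $\phi_\beta=1$ is *tight*.

Every local maximum of the likelihood over networks is stationary.

## Results and Discussion

### Main Results

THEOREM 1. *For any $n$ and any frequency vector with $f_\emptyset\ge0.697$, there is exactly one stationary network. It is the unique ML network and the only local maximum of the likelihood over networks. Each of its splits of positive weight is observed.*

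Nothing is assumed about how the data arose. The proof first shows that a stationary network has small total weight. The reason is that if two of its splits had to fire together too often to explain the data, it would pay to increase the weight of their symmetric difference. A tree does not in general allow this move. Small total weight then forces every stationary network to be a strict local maximum, and a connectedness argument leaves room for only one.

The theorem covers data sets (A) and (B) of Chor et al., each of which has a continuum of ML trees. For (A), $\hat{\mathbf s}=[7,0,0,1,0,1,1,0]$, the only stationary network gives weight $\frac14\ln\frac53$ to each of the three internal splits, and it fits the data exactly. Exact fit is exceptional, however. It is impossible unless the observed patterns are closed under symmetric difference.

COROLLARY 1. *Suppose $f_\emptyset\ge0.697$.*

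(a) *On any collection of splits that includes the observed ones, the nonnegative ML weights are unique.*

(b) *A weighted tree that is stationary as a network is the unique ML point over all trees, disregarding edges of weight zero.*

Both parts hold because the restricted family contains the unique ML network.

There are $2^{n-1}-1$ weights, and the Hadamard conjugation takes exponential time. Neither fact prevents efficient optimization.

THEOREM 2. *There is a deterministic algorithm that takes $n$ two-state sequences of length $c$ with $f_\emptyset\ge0.7$, and a rational $\varepsilon\in(0,1)$, and returns a network whose likelihood is at least $1-\varepsilon$ times the maximum over all networks. Its running time is polynomial in the input size and $1/\varepsilon$.*

The guarantee concerns $L$ itself, rather than its logarithm. We have not tried to make the polynomial small.

### Additional Data Sets

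Conservativeness does not suffice for uniqueness, and neither does a simple majority of constant sites.

THEOREM 3. *Let $1/2\le t<5/8$. For all sufficiently large $n$:*

(a) *There is a data set with $f_\emptyset>t$ for which a star tree is a strict local maximum over networks, while the ML network has higher likelihood.*

(b) *There is a frequency vector with $f_\emptyset>t$ that has at least two ML networks.*

Part (b) allows real frequencies. We do not claim an exact tie for integer counts.

With fewer constant sites, a local trap can be checked by hand. Take six taxa, three constant sites, and one site for each of the ten pairs in $\{1,\dots,5\}$. The entries of $H\hat{\mathbf s}$ take the values 13, 5, and 1, so these data are conservative. The best network on the splits $\{1\},\dots,\{5\}$ is the star with $p_{\{i\}}=4/13$. Table 1 shows that every other split has negative derivative there, so the star is a strict local maximum (Lemma 3 below).

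**Table 1. Values of $13\phi_\beta$ at the six-taxon star**

| Size of $\beta$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $13\phi_\beta$ | 13 | 12.25 | 9.77 | 6.91 | 4.50 |

The star has $\ln L\approx-40.12$. Putting large weights on the ten pairs instead gives values approaching $-13\ln16\approx-36.04$.

## Methods

### Hadamard Conjugate and the Likelihood Function

At a network where $\ell$ is finite, put
$$k_\alpha=\frac{s_\alpha}{s_\emptyset},\qquad K=\sum_{\alpha\ne\emptyset}k_\alpha=\frac1{s_\emptyset}-1,\qquad \rho_\alpha=\frac{f_\alpha}{k_\alpha},$$
with $\rho_\alpha=0$ for unobserved $\alpha$. Then
$$\boldsymbol\phi=\boldsymbol\rho*\mathbf k,\qquad \phi_\emptyset=1,\qquad 0\le\rho_\alpha\le\phi_\alpha.\tag{2}$$
Differentiating (1), the second derivative of $\ell$ in a direction $\mathbf a$ (indexed by splits, with $a_\emptyset=0$) is
$$Q(\mathbf a)=\sum_{\beta,\gamma}a_\beta a_\gamma\phi_{\beta\cdot\gamma}-\sum_{f_\alpha>0}\frac{\rho_\alpha b_\alpha^2}{k_\alpha},\qquad \mathbf b=\mathbf a*\mathbf k.\tag{3}$$

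The numbers $k_\alpha$ are the correlations of a ferromagnetic spin system. The second assertion below is therefore the Griffiths inequality (Griffiths 1967; Kelly and Sherman 1968). We include the short proof of Ginibre (1970).

LEMMA 1. *In every network, $s_\alpha<s_\emptyset$ for $\alpha\ne\emptyset$, and $s_{\alpha\cdot\beta}\,s_\emptyset\ge s_\alpha s_\beta$ for all $\alpha,\beta$.*

PROOF. We have $s_\alpha=2^{1-n}\sum_\gamma h_{\alpha\gamma}\exp((H\mathbf q)_\gamma)$, which gives the first assertion. Expand $s_{\alpha\cdot\beta}s_\emptyset-s_\alpha s_\beta$ as a double sum with indices $\gamma$ and $\gamma\cdot\delta$. The result is a positive multiple of
$$\sum_\delta(1-h_{\beta\delta})\sum_\gamma h_{(\alpha\cdot\beta)\gamma}\exp\Big(\sum_{\sigma\ne\emptyset}q_\sigma(1+h_{\delta\sigma})h_{\gamma\sigma}\Big).$$
Each inner sum is a positive multiple of the probability of $\alpha\cdot\beta$ in the network with weights $q_\sigma(1+h_{\delta\sigma})$. So every term is nonnegative. □

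LEMMA 2. *Suppose $f_\emptyset>1/2$, and let $\kappa=(1-f_\emptyset)/f_\emptyset$. If $\ell(\mathbf q)$ is finite and a split $\beta$ has $\phi_\beta\ge1$, then*
$$\tanh q_\beta\le\kappa\qquad\text{and}\qquad\Pr(\beta\text{ fires}\mid X=\emptyset)\le\kappa p_\beta .$$
*Moreover, an ML network exists.*

PROOF. We first show that $k_\beta\le\kappa$, and may assume $k_\beta>0$. Lemma 1, applied to $\alpha\cdot\beta$ and $\beta$, gives $s_{\alpha\cdot\beta}/s_\alpha\le1/k_\beta$. Hence
$$1\le\phi_\beta\le f_\emptyset k_\beta+(1-f_\emptyset)/k_\beta .$$
This rearranges to $(1-k_\beta)(1-f_\emptyset-f_\emptyset k_\beta)\ge0$. Since $k_\beta<1$, we get $k_\beta\le\kappa$.

Let $\mathbf s'$ be the spectrum obtained by setting $q_\beta=0$, and write $p=p_\beta$. Then
$$s_\emptyset=(1-p)s'_\emptyset+ps'_\beta,\qquad s_\beta=(1-p)s'_\beta+ps'_\emptyset .$$
Thus $k_\beta\ge p/(1-p)=\tanh q_\beta$. Also $s'_\beta\le s_\beta$ by Lemma 1, so the conditional probability is $ps'_\beta/s_\emptyset\le pk_\beta$.

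Finally, choose $R$ with $\tanh R>\kappa$. By (1), lowering any weight larger than $R$ to $R$ cannot decrease $\ell$. The continuous function $e^\ell$ attains its maximum on the cube $0\le q_\beta\le R$. □

Call a stationary network *regular* if $Q(\mathbf a)<0$ for every nonzero $\mathbf a$ supported on tight splits. The next lemma is the usual second-order test.

LEMMA 3. *A regular stationary network is a strict local maximum.*

PROOF. Write a feasible displacement as $\mathbf a+\mathbf a'$, with $\mathbf a$ on the tight splits and $\mathbf a'$ on the others. The others have weight zero and negative derivative, so $\mathbf a'\ge\mathbf 0$. For some $c_1,c_2>0$, the change in $\ell$ is therefore at most
$$-c_1\|\mathbf a'\|-c_2\|\mathbf a\|^2+O(\|\mathbf a\|\|\mathbf a'\|+\|\mathbf a'\|^2+\|\mathbf a\|^3).$$
This is negative for small nonzero displacements. □

The estimate is locally uniform along a continuous family of frequency vectors and regular stationary networks, provided the observed patterns and tight splits stay the same.

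### Proofs

Two estimates, neither depending on $n$, lead to Theorem 1.

LEMMA 4. *If $f_\emptyset\ge0.697$ and $\mathbf q$ is stationary, then $K\le0.453$, and $\rho_\beta\ge0.627$ for every tight split $\beta$. In particular, tight splits are observed.*

PROOF. Put $r(\alpha)=\rho_\alpha/s_\emptyset$, which is $f_\alpha/s_\alpha$ for observed $\alpha$. Then $\phi_\delta=E[r(X\cdot\delta)]$. Let $m_\beta$ be the mean of $r(X)$ when $\beta$ is forced to fire and the other splits behave as before. Define $m_{\beta\gamma}$ likewise for two distinct splits.

Write $\mathbf 1_\beta$ for the point mass at $\beta$, and let $\tau_\beta=(1-p_\beta)/(1-2p_\beta)>0$. We have
$$\big((1-p_\beta)\mathbf 1_\emptyset+p_\beta\mathbf 1_\beta\big)*\big((1-\tau_\beta)\mathbf 1_\emptyset+\tau_\beta\mathbf 1_\beta\big)=\mathbf 1_\beta .$$
So forcing $\beta$ to fire convolves $\mathbf s$ with the second factor. For distinct tight splits $\beta$ and $\gamma$, this gives
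$$m_\beta=1,\qquad m_{\beta\gamma}=1-\tau_\beta\tau_\gamma(1-\phi_{\beta\cdot\gamma})\le1.\tag{4}$$

Now reweight the firing process by the density $r(X)$, and denote the new expectation by $\tilde E$. Under the new law $X$ has distribution $\mathbf f$, and probabilities conditional on $X$ are unchanged. Let $N$ count the splits that fire, and put
$$\lambda=\sum_\beta p_\beta,\qquad \mu=\sum_{\{\beta,\gamma\}}p_\beta p_\gamma\le\lambda^2/2,$$
where the second sum is over unordered pairs of distinct splits. By (4),
$$\tilde EN=\lambda,\qquad \tilde E[N(N-1)]\le2\mu .$$
In particular, the new variance of $N$ is at most $\lambda$.

A constant site requires $N=0$ or $N\ge3$. Hence $(N-1)(N-2)/2$ is at least the indicator of $X=\emptyset$. Taking expectations,
$$f_\emptyset\le1-\lambda+\mu\le1-\lambda+\lambda^2/2.\tag{5}$$
Thus $(\lambda-1)^2\ge0.394$, so either $\lambda\le0.3724$ or $\lambda>1.6$.

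To exclude the second case, let $\nu=E[N\mid X=\emptyset]$. Lemma 2 gives $\nu\le\kappa\lambda$, with $\kappa<0.435$. Under the new law, the covariance of $N$ with the indicator of $X=\emptyset$ is $f_\emptyset(\nu-\lambda)$. By Cauchy–Schwarz,
$$f_\emptyset^2(\lambda-\nu)^2\le f_\emptyset(1-f_\emptyset)\lambda .$$
Therefore $\lambda\le\kappa/(1-\kappa)^2<1.4$, and so $\lambda\le0.3724$.

The Bonferroni inequality and (5) now give
$$s_\emptyset\ge\prod_\beta(1-p_\beta)\ge1-\lambda+\mu-\lambda^3/6\ge f_\emptyset-\lambda^3/6>0.6883 .$$
Hence $K\le0.453$.

Finally, force a tight split $\beta$ to fire. Either it fires alone, or some other split fires too. By (4),
$$1=m_\beta\le r(\beta)\prod_{\gamma\ne\beta}(1-p_\gamma)+\sum_{\gamma\ne\beta}p_\gamma m_{\beta\gamma}\le\frac{\rho_\beta}{1-p_\beta}+\lambda-p_\beta .$$
Thus $\rho_\beta\ge1-\lambda+p_\beta(\lambda-p_\beta)\ge0.627$. □

LEMMA 5. *If $f_\emptyset\ge0.697$, every stationary network is regular.*

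PROOF. Let $\mathbf a\ne\mathbf 0$ be supported on tight splits. Let its positive and negative parts $\mathbf a^+$ and $\mathbf a^-$ have sums $x$ and $y$. Changing the sign of $\mathbf a$ if necessary, assume $x\ge y$. Put $\mathbf b=\mathbf a*\mathbf k$, $J=0.453$, and $B=\sum_{a_\alpha\ne0}|b_\alpha|$.

By Lemma 4 and Cauchy–Schwarz, the second sum in (3) is at least
$$0.627B^2/J\ge1.38B^2.\tag{6}$$

To bound the first sum, let $C=\sum_\alpha\min\{(\mathbf a^+*\mathbf k)_\alpha,(\mathbf a^-*\mathbf k)_\alpha\}$. The positive and negative parts of $\mathbf b$ have sums $(1+K)x-C$ and $(1+K)y-C$. Since $\mathbf a^\pm*\mathbf k\ge\mathbf a^\pm$, summing over the support of $\mathbf a$ gives $B\ge x+y-C$. Therefore
$$\sum_\alpha b^+_\alpha\le B+Jx-y,\qquad 0\le\sum_\alpha b^-_\alpha\le B+Jy-x.\tag{7}$$
It follows that $B\ge(1-J)x>0$. Rescale so that $B=1$. Then $y\le x\le1+Jy$.

The first sum in (3) is $D=\sum_\gamma a_\gamma\zeta_\gamma$, where $\boldsymbol\zeta=\mathbf a*\boldsymbol\phi=\mathbf b*\boldsymbol\rho$. By (2) and stationarity, all entries of $\boldsymbol\phi$ and $\boldsymbol\rho$ lie in $[0,1]$. Using both expressions for $\boldsymbol\zeta$, together with (7), we obtain
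$$D\le x\min\{x,\,1+Jx-y\}+y(1+Jy-x).$$

If $y\le0.363$, then
$$D\le x^2+x(1+Jy-x)\le(1+Jy)^2<1.36 .$$

If $y\ge0.363$, use $D\le x(1+Jx-y)+y(1+Jy-x)$. The right side is convex in $x$, so it suffices to check the two endpoints. At $x=y$ it equals $2y-2(1-J)y^2<1$. At $x=1+Jy$ it equals
$$(1+Jy)\big(1+J-(1-J^2)y\big).$$
This decreases for $y\ge0$, because $J<1/2$, and it is below $1.36$ at $y=0.363$.

In both cases (6) gives $Q(\mathbf a)<0$. □

The passage from local to global uniqueness follows a principle used for likelihoods by Mäkeläinen, Schmidt, and Styan (1981). Our maxima usually lie on the boundary, so we give a direct argument.

PROOF OF THEOREM 1. An ML network exists by Lemma 2. By Lemmas 3–5, every stationary network is a strict local maximum and uses only observed splits. It remains to show that there cannot be two of them, $\mathbf q$ and $\mathbf q'$.

Let $U$ be the cube $0\le q_\beta\le1/2$. Since $\tanh(1/2)>\kappa$, Lemma 2 shows that $U$ contains all stationary networks, and that $\partial\ell/\partial q_\beta<0$ on the face $q_\beta=1/2$ wherever $\ell$ is finite.

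Let $t$ be the supremum of the numbers $u$ for which $\mathbf q$ and $\mathbf q'$ lie in one component of $U\cap\{\ell\ge u\}$. It is finite, because $\ell$ is finite and continuous on the segment joining them. For $u<t$ these components are nested, compact, and connected. Their intersection $Z$ is therefore compact and connected. It contains $\mathbf q$ and $\mathbf q'$, and $\ell\ge t$ on $Z$. Every stationary point of $Z$ has $\ell>t$, since a strict local maximum at height $t$ would be isolated in $Z$.

For $\mathbf z\in Z$, let $\Phi(\mathbf z)$ be the point of $U$ nearest to $\mathbf z+\eta\nabla\ell(\mathbf z)$. This map is continuous, and its fixed points are exactly the stationary points of $Z$. If $\Lambda$ bounds the Hessian near $Z$, then for small $\eta>0$,
$$\ell(\Phi(\mathbf z))\ge\ell(\mathbf z)+(1/\eta-\Lambda/2)\,\|\Phi(\mathbf z)-\mathbf z\|^2 .$$
So for small $\eta$ we have $\ell>t$ throughout $\Phi(Z)$. This set is compact and connected, and it contains $\mathbf q$ and $\mathbf q'$. That contradicts the choice of $t$. □

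The remaining proofs use the elementary bounds
$$1-p_\beta\ge e^{-q_\beta},\qquad p_\beta\ge q_\beta e^{-q_\beta}.\tag{8}$$

PROOF OF THEOREM 2. We climb a smoothed log likelihood on the observed splits, and then show that the point reached is exactly optimal for slightly different frequencies. Let $O$ be the set of observed patterns, including $\emptyset$, so $|O|\le c$. Unobserved splits keep weight zero.

*The objective.* For $\alpha\in O$, let $g_\alpha(z)=f_\alpha\ln(z/f_\alpha)$ for $z\ge f_\alpha/4$, continued linearly with slope 4 below that point. Put $G=\sum_{\alpha\in O}g_\alpha(s_\alpha)$. The tangent lines of the concave function $g_\alpha$ give
$$g_\alpha(z)\le\theta z-f_\alpha(1+\ln\theta)\qquad(0<\theta\le4).$$
Taking $\theta=1$ shows that $G\le0$. Taking $\theta=4/3$ for $\emptyset$ and $\theta=2/3$ otherwise, and using $f_\emptyset\ge0.7$, gives
$$G\le\tfrac23\big(s_\emptyset-\tfrac12\big)-0.079.\tag{9}$$
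We have $0<g'_\alpha\le4$, and $g'_\alpha$ is $16c$-Lipschitz. The first and second derivatives of $\mathbf s$ in $q_\beta$ have absolute sums at most 2 and 4. Hence $\partial G/\partial q_\beta$ is $80c$-Lipschitz in $q_\beta$.

*The search.* Let $M=\lceil2\times10^5/\varepsilon\rceil$ and $\Delta=1/(c^3M)$. Start from $q_\beta=f_\beta$, which are multiples of $\Delta$. By (8), the starting value satisfies
$$G\ge-(1-f_\emptyset)-f_\emptyset\ln f_\emptyset>-0.051 .$$
A move changes the weight of one observed split by $\pm\Delta$, keeping it nonnegative. Evaluate $G$ to within $\Delta^2$, and accept any move whose computed gain exceeds $3\Delta^2$. Each accepted move truly gains more than $\Delta^2$, so the search stops within $\Delta^{-2}$ moves.

To evaluate $G$, start from $\mathbf 1_\emptyset$ and convolve with the two-point distribution of each observed split in turn. Use values of $p_\beta$ accurate to $\xi=\Delta^2/(16c^2)$, and round all entries down to multiples of $\xi$ after each step. At most $1/\xi$ entries remain nonzero. Convolution with a probability vector does not increase the largest error in an entry, so the final error in each $s_\alpha$ is at most $2c\xi$. This changes $G$ by at most $\Delta^2/2$, leaving room for rounding the logarithms. The whole search therefore takes polynomial time.

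*The final point.* Let $\mathbf q$ be the output, and put $\eta=45c\Delta$, so that $\eta<0.0003/c$. No permitted move gains more than $5\Delta^2$. Hence $\partial G/\partial q_\beta\le\eta$ for every observed split, and $|\partial G/\partial q_\beta|\le\eta$ when $q_\beta>0$. By (9), $s_\emptyset>0.54$, so $K<6/7$. For an observed split,
$$\eta\ge\frac{\partial G}{\partial q_\beta}=\sum_{\alpha\in O}g'_\alpha(s_\alpha)(s_{\alpha\cdot\beta}-s_\alpha)\ge g'_\beta(s_\beta)s_\emptyset-1 .$$
Thus $g'_\beta(s_\beta)<2$. It follows that $s_\alpha>f_\alpha/2\ge1/(2c)$ for all $\alpha\in O$, and that $\partial G/\partial q_\beta=\phi_\beta-1$.

*Adjusting the frequencies.* For an observed split $\beta$ with $q_\beta>0$ or $\phi_\beta>1$, put $e_\beta=1-\phi_\beta$. Put $e_\beta=0$ for the other members of $O$. Then $|e_\beta|\le\eta$. Consider the system
$$\sum_{\alpha\in O}k_{\alpha\cdot\beta}\,d_\alpha=e_\beta\qquad(\beta\in O).$$
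Its matrix has unit diagonal and off-diagonal row sums below $6/7$, so it has a solution with $|d_\alpha|\le7\eta$. Extend $\mathbf d$ by zero, and set $\boldsymbol\rho'=\boldsymbol\rho+\mathbf d$, $f'_\alpha=\rho'_\alpha k_\alpha$, and $\boldsymbol\phi'=\boldsymbol\rho'*\mathbf k$.

On $O$ we have $\rho_\alpha\ge f_\alpha\ge1/c$, so $\rho'_\alpha>0$. Also $\sum_\alpha f'_\alpha=\phi'_\emptyset=1$, so $\mathbf f'$ is a frequency vector. On $O$ we have $\phi'_\beta=\phi_\beta+e_\beta\le1$, with equality when $q_\beta>0$. Consequently $\boldsymbol\rho'\le1$, and so $\phi'_\beta\le K<1$ outside $O$.

Thus $\mathbf q$ is stationary for $\mathbf f'$. Since $f'_\emptyset\ge0.7-7\eta>0.697$, Theorem 1 shows that $\mathbf q$ is the ML network for $\mathbf f'$.

Let $\mathbf q^*$ be the ML network for $\mathbf f$. By (2) and Lemma 4, its spectrum satisfies $s^*_\alpha\ge f_\alpha s^*_\emptyset\ge1/(2c)$ on $O$. Therefore
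$$\ell(\mathbf q^*)-\ell(\mathbf q)\le\sum_{\alpha\in O}(f_\alpha-f'_\alpha)\ln\frac{s^*_\alpha}{s_\alpha}\le7\eta(1+K)\ln(2c)\le13\eta c .$$
The loss in $\ln L$ is at most $13\eta c^2=585/M<\varepsilon$. □

PROOF OF THEOREM 3. Put $d=n-1$. Fix rational numbers $m_0\in(1/2,1)$ and $\theta\in(0,1)$, to be chosen below. For $1/4\le m\le m_0$, spread frequency $u=m-\theta m^2$ evenly over the singletons and frequency $v=\theta m^2/2$ evenly over the pairs. The remaining sites are constant, so
$$f_\emptyset=1-m+\theta m^2/2,$$
which decreases with $m$.

*The star is a local maximum.* If only singleton splits have weight, then
$$\ell=\sum_{i=1}^d\Big[\frac md\ln p_{\{i\}}+\Big(1-\frac md\Big)\ln(1-p_{\{i\}})\Big].$$
This has a nondegenerate maximum at $p_{\{i\}}=m/d$. At that star,
$$\phi_\beta=\sum_\alpha f_\alpha w^{|\beta|-2|\alpha\cap\beta|},\qquad w=\frac m{d-m}.$$
Let $|\beta|\ge2$. The terms with positive exponent total at most $w$. Exponent zero requires $|\beta|\le4$ and $\alpha\cap\beta\ne\emptyset$, so those terms total at most $4m/d$. A negative exponent requires $\alpha$ to be a pair inside $\beta$, with $|\beta|\le3$. Those terms total $\theta+O(1/d)$ if $|\beta|=2$, and $O(1/d)$ if $|\beta|=3$.

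So $\phi_\beta\le\theta+O(1/d)$, uniformly in $\beta$ and $m$. For large $d$ the star is therefore regular and stationary for every $m$, and its tight splits are the singletons.

*A better network.* Give weight $x/d$ to each singleton and $y/\binom d2$ to each pair. By (8), the constant pattern, a singleton, and a pair have probabilities at least $e^{-x-y}$ times $1$, $x/d$, and $(x^2+2y)/d^2$, respectively. Hence
$$\ell+m\ln d\ge F(x,y):=-x-y+u\ln x+v\ln(x^2+2y).$$
For the star, $\ell+m\ln d$ tends to $F(m,0)$ as $d\to\infty$.

Take $m=m_0$, and suppose for the moment that $\theta=1$. Along the curve $x^2+2y=m^2$, the derivative of $F$ in $x$ is $(x-m)(x-1+m)/x$. This is negative for $1-m<x<m$, so
$$F(1-m,\,m-\tfrac12)>F(m,0).$$
The inequality persists for $\theta<1$ close to 1.

As $m_0\to1/2$ and $\theta\to1$, the value of $f_\emptyset$ at $m_0$ tends to $5/8$. Choose $m_0$, and then $\theta$, so that this value exceeds $t$ and the inequality holds. For all large $d$, the star at $m_0$ is then not a global maximum. An ML network exists by Lemma 2, and the frequencies are rational. This proves (a).

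*A tie.* Fix such a $d$. At $m=1/4$ we have $f_\emptyset>3/4$, so the star is the ML network by Theorem 1. The set of $m$ for which the star is a global maximum is closed, so it has a largest element $m_*<m_0$.

Choose ML networks for a sequence of values $m>m_*$ tending to $m_*$. They lie in a fixed cube by Lemma 2. They stay a positive distance from the star, by the uniform form of Lemma 3. Since $e^\ell$ is jointly continuous in $m$ and $\mathbf q$, any limit point is a second ML network at $m_*$. This proves (b). □

## Conclusions

For two-state data with at least 70% constant sites, the multiple maxima found on trees are due to the restriction on which splits may be used. Once all splits are admitted with nonnegative weights, one maximum remains, and it can be approximated efficiently. The resulting network summarizes conflicting signals. It need not describe a history of reticulation events.

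Let $t_*$ be the infimum of the numbers $t$ such that $f_\emptyset\ge t$ guarantees a single local maximum for every $n$. We have shown that
$$0.625\le t_*\le0.697,$$
and we do not know its exact value. We also leave open the complexity of finding the ML network with fewer constant sites, and whether a similar theorem holds when rates vary across sites.

## Literature Cited

BRYANT, D. 2005. Extending tree models to split networks. Pp. 322–334 *in* L. PACHTER and B. STURMFELS, eds. Algebraic statistics for computational biology. Cambridge University Press, Cambridge, England.

BUCHMANN, B., and R. GRÜBEL. 2004. Decompounding Poisson random sums: recursively truncated estimates in the discrete case. Ann. Inst. Stat. Math. **56**:743–756.

CHOR, B., M. D. HENDY, B. R. HOLLAND, and D. PENNY. 2000. Multiple maxima of likelihood in phylogenetic trees: an analytic approach. Mol. Biol. Evol. **17**:1529–1541.

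CHOR, B., and T. TULLER. 2006. Finding a maximum likelihood tree is hard. J. ACM **53**:722–744.

CLANCY, D., JR., H. LYU, and S. ROCH. 2025. Likelihood landscape of binary latent model on a tree. arXiv:2501.17622.

FOROUGHMAND-ARAABI, M.-H., and S. GOLIAEI. 2026. Small maximum likelihood on fixed Cavender–Farris–Neyman trees: an approximation scheme and limits to fully polynomial approximation. arXiv:2611.15784.

GINIBRE, J. 1970. General formulation of Griffiths' inequalities. Commun. Math. Phys. **16**:310–328.

GRIFFITHS, R. B. 1967. Correlations in Ising ferromagnets. I. J. Math. Phys. **8**:478–483.

HENDY, M. D., and D. PENNY. 1993. Spectral analysis of phylogenetic data. J. Classif. **10**:5–24.

KELLY, D. G., and S. SHERMAN. 1968. General Griffiths' inequalities on correlations in Ising ferromagnets. J. Math. Phys. **9**:466–484.

MÄKELÄINEN, T., K. SCHMIDT, and G. P. H. STYAN. 1981. On the existence and uniqueness of the maximum likelihood estimate of a vector-valued parameter in fixed-size samples. Ann. Stat. **9**:758–767.

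ROCH, S. 2006. A short proof that phylogenetic tree reconstruction by maximum likelihood is hard. IEEE/ACM Trans. Comput. Biol. Bioinform. **3**:92–94.

STEEL, M. 1994. The maximum likelihood point for a phylogenetic tree is not unique. Syst. Biol. **43**:560–564.

VON HAESELER, A., and G. A. CHURCHILL. 1993. Network models for sequence evolution. J. Mol. Evol. **37**:77–85.
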